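\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\textrm{diag}}
\newcommand{\tr}{\textrm{trace}}
\newcommand{\Sym}{\textrm{Sym}}

\begin{document}

\title{A Short Proof of the Hadamard Product Characterisation of Diagonal Riccati Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Aleksandrov, Mason and Vorob'eva characterised the diagonally Riccati stable pairs of real matrices in terms of Hadamard products and P-matrices. We give a short, self-contained proof of their theorem. The signs of the unknown diagonal matrices are left free, and a solution is read off from the point of a compact convex set that lies nearest to the origin. The proof also shows that, for pairs whose first matrix has negative diagonal entries, the P-matrix condition can be weakened to nonsingularity.
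\end{abstract}

\section{Background and Introduction}

Let $A, B \in \R^{n \times n}$. Verriest \cite{VERR} asked when there are positive definite matrices $P$, $Q$ with
\begin{equation}\label{eq:Ricc}
A^TP + PA + Q + PBQ^{-1}B^TP \prec 0.
\end{equation}
Any such solution yields a Lyapunov--Krasovskii functional for $\dot x(t) = Ax(t) + Bx(t-\tau)$, whatever the constant delay $\tau \geq 0$. The pair $(A,B)$ is called \emph{diagonally Riccati stable} if $P$ and $Q$ can both be taken to be diagonal.

The symbols $\succ$, $\succeq$, $\prec$, $\preceq$ refer to the definiteness of real symmetric matrices, and $\circ$ is the Hadamard (entrywise) product. A \emph{P-matrix} is a square matrix whose principal minors are all positive. We write $\diag(C)$ for the vector of diagonal entries of $C$, and $D_x$ for the diagonal matrix with $\diag(D_x) = x$. The all-ones vector in $\R^n$ is $\mathbf{1}_n$, the norm $\|\cdot\|$ is Euclidean, and $x \gg 0$ means that every entry of $x$ is positive. Elements of $\Sym(2n,\R)$, the space of real symmetric matrices of order $2n$, are always partitioned into $n \times n$ blocks as
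$$H = \begin{pmatrix} H_{11} & H_{12} \\ H_{12}^T & H_{22} \end{pmatrix},$$
and $h^{ab}_{ij}$ is the $(i,j)$ entry of $H_{ab}$.

For the Lyapunov inequality, the existence of a positive diagonal solution was characterised by Barker, Berman and Plemmons \cite{BBP}, and later, using Hadamard products, by Kraaijevanger \cite{KRA}; see \cite{GX} for families of matrices. The Riccati analogue of the first result is due to Aleksandrov and Mason \cite{AM}. By separating two convex cones, they showed that $(A,B)$ is diagonally Riccati stable exactly when $AH_{11} + BH_{12}^T$ has a negative diagonal entry for each non-zero $H \succeq 0$ with $\diag(H_{11}) \geq \diag(H_{22})$ entrywise.

The Riccati analogue of Kraaijevanger's result is the main theorem of Aleksandrov, Mason and Vorob'eva \cite{AMV}. It says that $(A,B)$ is diagonally Riccati stable if and only if $-(A \circ S_{11} + B \circ S_{12})$ is a P-matrix for every $S \succeq 0$ with $\diag(S_{11}) = \diag(S_{22}) \gg 0$. Their proof, the only one known to us, starts from the criterion of \cite{AM} and reduces it to the case of equal diagonals. It then uses the Schur product theorem to show that stability is inherited by Hadamard products, passes from Riccati to Lyapunov stability, and appeals to two results on P-matrices.

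In Section \ref{sec:main} we prove the theorem, together with its unit-diagonal version from \cite{AMV}, without any of these steps. The point is that the positivity of $P$ and $Q$ need not be imposed. When all $a_{ii}$ are negative, it follows from the block form of \eqref{eq:Ricc}. With $P$ and $Q$ free, the obstruction to solvability is a system of linear \emph{equations}, and these equations say that a principal submatrix of a Hadamard product has a null vector. In Section \ref{sec:det} we note that the same argument leads to a test involving a single determinant.

Several ingredients are borrowed. The block form of \eqref{eq:Ricc} and its trace pairing with $H$ are used in \cite{AM}, and the link with row sums of Hadamard products is in \cite{AMV}, following \cite{KRA}. Recognising P-matrices by the real eigenvalues of their principal submatrices is due to Fiedler and Pt\'ak \cite{FP}. Our nearest point step is the classical convexity argument for finding a definite combination of quadratic forms, a problem treated by Dines \cite{Dines}. Related theorems of the alternative for block diagonal solutions of the Lyapunov inequality are in \cite{CHS}. Humpherys \cite{HUM}, working on the non-diagonal Riccati problem, also separates a compact convex set from the origin and deduces positivity afterwards. None of the results of these papers is assumed below.

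\section{Diagonal Riccati Stability and Hadamard Products}\label{sec:main}

Fix $A, B \in \R^{n \times n}$. For \emph{arbitrary} $p, q \in \R^n$ put
$$M(p,q) = \begin{pmatrix} A^TD_p + D_pA + D_q & D_pB \\ B^TD_p & -D_q \end{pmatrix}.$$
If $q \gg 0$, the left side of \eqref{eq:Ricc} with $P = D_p$, $Q = D_q$ is the Schur complement of the block $-D_q \prec 0$. So $(A,B)$ is diagonally Riccati stable if and only if $M(p,q) \prec 0$ for some $p, q \gg 0$ (see \cite[Section 7.7]{HJ}).

For $H \in \Sym(2n,\R)$ and $x \in \R^n$, define
$$T(H) = A \circ H_{11} + B \circ H_{12}, \qquad
H^x = \begin{pmatrix} D_x & 0 \\ 0 & D_x \end{pmatrix} H \begin{pmatrix} D_x & 0 \\ 0 & D_x \end{pmatrix},$$
and let $F : \Sym(2n,\R) \to \R^n \times \R^n = \R^{2n}$ be the linear map
$$F(H) = \bigl(\, 2\,T(H)\mathbf{1}_n,\ \ \diag(H_{11}) - \diag(H_{22}) \,\bigr).$$
Both directions of the theorem rest on the following two identities.

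\begin{lemma}
Let $p, q, x \in \R^n$ and $H, S \in \Sym(2n,\R)$, with $\diag(S_{11}) = \diag(S_{22})$. Then
\begin{align}
\tr\bigl(M(p,q)H\bigr) &= \bigl\langle (p,q), F(H) \bigr\rangle, \label{eq:pair}\\
F(S^x) &= \bigl(\, 2D_xT(S)x,\ 0 \,\bigr). \label{eq:scale}
\end{align}
\end{lemma}
\textbf{Proof:} Each side of \eqref{eq:pair} equals
$2\sum_{i,j} p_i\bigl(a_{ij}h^{11}_{ij} + b_{ij}h^{12}_{ij}\bigr) + \sum_i q_i\bigl(h^{11}_{ii} - h^{22}_{ii}\bigr)$.
Passing from $S$ to $S^x$ multiplies the $(i,j)$ entry of every block by $x_ix_j$. Hence $T(S^x) = D_xT(S)D_x$ and the diagonals of the two diagonal blocks remain equal, which gives \eqref{eq:scale}. \hfill$\Box$

\medskip

The next statement combines Theorems 2.2 and 2.3 of the arXiv version of \cite{AMV}.

\begin{theorem}\label{thm:main}
For $A, B \in \R^{n \times n}$, the following conditions are equivalent.
\begin{itemize}
\item[(i)] The pair $(A,B)$ is diagonally Riccati stable.
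\item[(ii)] $-(A \circ S_{11} + B \circ S_{12})$ is a P-matrix for every $S \succeq 0$ in $\Sym(2n,\R)$ with $\diag(S_{11}) = \diag(S_{22}) \gg 0$.
\item[(iii)] $-(A \circ S_{11} + B \circ S_{12})$ is a P-matrix for every $S \succeq 0$ in $\Sym(2n,\R)$ with $\diag(S_{11}) = \diag(S_{22}) = \mathbf{1}_n$.
\end{itemize}
\end{theorem}
\textbf{Proof:} (i) $\Rightarrow$ (ii). Take $p, q \gg 0$ with $M(p,q) \prec 0$, and $S$ as in (ii). Let $\lambda$ be a real eigenvalue of a principal submatrix of $-T(S)$, and pad a real eigenvector with zeros to obtain $x \in \R^n$. Then $D_xT(S)x = -\lambda D_x x$. The matrix $S^x$ is positive semi-definite and has a non-zero diagonal entry, so \eqref{eq:pair} and \eqref{eq:scale} give
$$0 > \tr\bigl(M(p,q)S^x\bigr) = -2\lambda \sum_i p_i x_i^2 .$$
Thus $\lambda > 0$. Since non-real eigenvalues occur in conjugate pairs, the submatrix has positive determinant.

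\smallskip

(ii) $\Rightarrow$ (iii) is immediate.

\smallskip

(iii) $\Rightarrow$ (i). Consider the compact convex set
$$K = \{ F(H) \mid H \succeq 0,\ \tr(H) = 1 \} \subset \R^{2n}.$$
We claim that $0 \notin K$. Suppose that $F(H) = 0$ with $H \succeq 0$ and $H \neq 0$. Then $\diag(H_{11}) = \diag(H_{22})$, so $H$ is the Gram matrix of vectors
$$x_1u_1, \ldots, x_nu_n,\ x_1u_{n+1}, \ldots, x_nu_{2n},$$
where $x_i = \sqrt{h^{11}_{ii}}$ and the $u_k$ are unit vectors (chosen arbitrarily where the coefficient is zero). The Gram matrix $S$ of $u_1, \ldots, u_{2n}$ is as in (iii), and $H = S^x$ with $x \neq 0$. By \eqref{eq:scale}, $D_xT(S)x = 0$. So the principal submatrix of $T(S)$ indexed by the support of $x$ has a non-zero null vector, contrary to (iii).

Let $v \neq 0$ be the point of $K$ nearest to the origin. For $w \in K$, the function $\|v + t(w-v)\|^2$ on $[0,1]$ is least at $t = 0$, so $\langle v, w \rangle \geq \|v\|^2$. Put $(p,q) = -v$. For every unit vector $z \in \R^{2n}$ we have $F(zz^T) \in K$, and \eqref{eq:pair} gives
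$$z^TM(p,q)z = -\bigl\langle v, F(zz^T) \bigr\rangle \leq -\|v\|^2 < 0 .$$
Hence $M(p,q) \prec 0$. In particular, its diagonal entries $-q_i$ and $2a_{ii}p_i + q_i$ are negative, so $q_i > 0$ and $a_{ii}p_i < 0$. Taking $S = I$ in (iii) shows that $a_{ii} < 0$, and therefore $p_i > 0$. \hfill$\Box$

\medskip

\emph{Remark on the role of the signs}

If $p$ and $q$ are required to be positive from the outset, as in \cite{AM}, separation gives only the inequalities $\diag(H_{11}) \geq \diag(H_{22})$ and $T(H)\mathbf{1}_n \geq 0$. In \cite{AMV}, the first is repaired by modifying $H$, and the second is contradicted using the sign-reversal characterisation of P-matrices. Freeing the signs turns both into the single equation $F(H) = 0$, which the definition of a P-matrix rules out directly.

\medskip

\emph{Remark on finding $P$ and $Q$}

The proof identifies a particular solution. If $(A,B)$ is diagonally Riccati stable and $H$ minimises $\|F(H)\|$ subject to $H \succeq 0$ and $\tr(H) = 1$, then
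$$p = -2\,T(H)\mathbf{1}_n, \qquad q = \diag(H_{22}) - \diag(H_{11})$$
have positive entries and satisfy $M(p,q) \preceq -(\|p\|^2 + \|q\|^2)I$.

\section{A Determinant Test for Diagonal Riccati Stability}\label{sec:det}

The proof of (iii) $\Rightarrow$ (i) used only two facts: that each $a_{ii}$ is negative, and that no principal minor of $T(S)$ vanishes when $S \succeq 0$ has unit diagonal. This allows the conditions of Theorem \ref{thm:main} to be relaxed.

\begin{corollary}\label{cor:det}
A pair $(A,B)$ of matrices in $\R^{n \times n}$ is diagonally Riccati stable if and only if $a_{ii} < 0$ for $1 \leq i \leq n$ and
$$\det(A \circ S_{11} + B \circ S_{12}) \neq 0$$
for every $S \succeq 0$ in $\Sym(2n,\R)$ with $\diag(S_{11}) = \diag(S_{22}) = \mathbf{1}_n$.
\end{corollary}
\textbf{Proof:} Necessity is contained in Theorem \ref{thm:main}(iii). For sufficiency, let $S \succeq 0$ have unit diagonal, and let $T(S)[\alpha]$ be the principal submatrix of $T(S)$ indexed by a non-empty set $\alpha \subseteq \{1, \ldots, n\}$. For each $i \notin \alpha$, replace the rows and columns of $S$ numbered $i$ and $n+i$ by those of the identity matrix. Up to a permutation of the indices, the resulting matrix $S'$ is the direct sum of a principal submatrix of $S$ and an identity matrix. So $S' \succeq 0$ has unit diagonal, and
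$$0 \neq \det T(S') = \det T(S)[\alpha] \, \prod_{i \notin \alpha} a_{ii}.$$
Thus no principal minor of $T(S)$ vanishes, and the proof of (iii) $\Rightarrow$ (i) applies. \hfill$\Box$

\medskip

The condition $a_{ii} < 0$ cannot be omitted, as the scalar pair $(A,B) = (1,0)$ shows.

\section{Conclusions}

The Hadamard product characterisation of diagonal Riccati stability follows from two entrywise identities and a nearest point argument, once the signs of the unknowns are left free. Given a negative diagonal for $A$, the same argument shows that stability can fail only if some $A \circ S_{11} + B \circ S_{12}$, with $S \succeq 0$ of unit diagonal, is singular.

\end{document}
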